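\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\lin}{\ell_f^g}
\newcommand{\bD}{{\bm D}}
\newcommand{\bH}{{\bm H}}
\newcommand{\bI}{{\bm I}}
\newcommand{\bK}{{\bm K}}
\newcommand{\bM}{{\bm M}}
\newcommand{\bQ}{{\bm Q}}
\newcommand{\bS}{{\bm S}}
\newcommand{\bT}{{\bm T}}
\newcommand{\bU}{{\bm U}}
\newcommand{\bV}{{\bm V}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{\bf Adaptive FISTA by Completing a Square}
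\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ochs and Pock that, for a quadratic
smooth term, an optimally extrapolated proximal gradient step is a proximal
quasi-Newton step of type ``identity minus rank $R$''. Optimizing the
extrapolation turns out to be an orthogonal projection. A single completed
square therefore yields the optimal parameter, the quasi-Newton metric, and
its positive definiteness. The argument closes a gap in the original proof of
the last property and extends to singular Hessians. We also record a short
proof of subsequential convergence of the method in the non-convex setting.
\end{abstract}

\section{Introduction}

There are two classical ways to speed up a gradient method with information
from earlier iterations. One moves the point at which the gradient is taken,
as in Nesterov's method \cite{Nest83} and its proximal extension FISTA
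\cite{BT09}. The other changes the metric, as quasi-Newton methods do. Ochs
and Pock \cite{OP} found an exact link between them. Their adaptive FISTA
(aFISTA) minimizes the proximal model of $f+g$ jointly over the next iterate
and the extrapolation parameter. Their main theorem says that, for quadratic
$f$ and possibly non-convex $g$, the result is a step without extrapolation in
a metric modified by a matrix of low rank.

In this paper, we prove that theorem from one observation. Take for simplicity
a single direction $d\neq0$, a current point $\bar x$, and a step size $1/L$
such that $\bM:=L\bI-\bH$ is positive definite, where $\bH$ is the Hessian of
$f$. By Taylor's formula, the model at $y=\bar x+\beta d$ is
\[
  g(x)+f(y)+\scal{\nabla f(y)}{x-y}+\frac L2\norm{x-y}^2
  = g(x)+f(x)+\frac12\norm{x-\bar x-\beta d}_\bM^2 .
\]
The parameter enters the left side in four places and the right side in only
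one. Minimizing over $\beta$ projects $x-\bar x$ onto the line $\R d$ in the
metric $\bM$, which subtracts a matrix of rank one from $\bM$. What remains is
a squared distance, so the new metric still dominates $\bH$.

Section~\ref{sec:related} discusses earlier work and compares the proofs.
Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:main} states
the results for any number of directions. Section~\ref{sec:conclusion}
concludes.

\section{Related work}\label{sec:related}

\paragraph{Surrogate functionals.}
For a least squares term, Daubechies, Defrise and De~Mol \cite{DDD04} derived
iterative thresholding by adding a quadratic penalty to the objective. The
identity displayed above is their construction read backwards. We apply it
with the center of the penalty as an unknown.

\paragraph{Classical quasi-Newton methods.}
It has long been known that the SR1 update of an upper bound for the Hessian
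is again an upper bound; see Rodomanov and Nesterov
\cite[Lemma~2.2 and Remark~2.3]{RN21}. Liu, Chen and Luo
\cite[Lemma~3.2]{LCL23} prove this for updates of higher rank. Both proofs
factor the difference of the two matrices. That difference is a Schur
complement, or shorted operator, and its description by partial minimization
of a quadratic form is classical \cite{AT75}. The inverse of a low-rank update
is given by the Sherman--Morrison--Woodbury formula, which we verify by the
usual push-through argument; see \cite{HS81}.

\paragraph{Proximal quasi-Newton methods.}
Becker and Fadili \cite{BF12} introduced a proximal zero-memory SR1 method.
Becker, Fadili and Ochs \cite{BFO19} reduced proximal mappings of convex
functions in a rank-$R$ modified metric to the unmodified mapping and an
equation in $R$ unknowns. These results make the equivalence useful in
computation, but they play no part in its proof.

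\paragraph{Non-convex setting.}
Razaviyayn, Hong and Luo \cite[Theorem~1]{RHL13} prove stationarity of the
limit points of majorization--minimization methods by passing to the limit in
an inequality between function values. We borrow this argument for aFISTA.

\subsection{Contribution}

\paragraph{A short proof of the equivalence.}
We prove every assertion of \cite[Theorem~4]{OP} without invoking any result
cited above.\footnote{All numbering and all comments on \cite{OP} refer to its
arXiv version.} The theorem belongs to Ochs and Pock, and the tools are
standard. Our contribution is to recognize the inner problem of aFISTA as a
projection and to obtain the theorem from it.

\paragraph{Relation to \cite{OP} and \cite{LCL23}.}
The only earlier proof of the equivalence that we know is
\cite[Section~C.1]{OP}. It expands the model around $\bar x$ into nine terms,
regroups them twice, solves the optimality condition for $\beta$, and
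substitutes the solution. Positive definiteness is treated afterwards by
splitting $\R^N$ into two subspaces. That step has a gap
(Example~\ref{ex:gap}), which the factorization in \cite[Lemma~3.2]{LCL23}
could fill. In our proof, the expansion has three terms. There is no
optimality condition to solve and nothing to substitute, and neither a
splitting nor a factorization is needed: the identity that produces the metric
also shows that it is positive definite.

\section{The Optimization Problem}\label{sec:problem}

We work in $\R^N$ with its Euclidean inner product. For a symmetric matrix
$\bV$, definite or not, we put $\norm{x}_\bV^2:=\scal{x}{\bV x}$. We write
$\bV\succ0$ if $\bV$ is symmetric positive definite, and $\bV\succeq\bV'$ if
$\bV-\bV'$ is symmetric positive semi-definite. For $\bV\succ0$, the distance
in the norm $\norm{\cdot}_\bV$ is denoted by $\dist_\bV$. The problem to be
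solved is
\begin{equation}\tag{P}\label{eq:P}
  \min_{x\in\R^N} f^g(x),\qquad f^g:=f+g .
\end{equation}

\begin{assumption}\label{ass}
The function $f\colon\R^N\to\R$ is of class $C^1$, and
$g\colon\R^N\to\R\cup\{+\infty\}$ is proper and lower semi-continuous.
\end{assumption}

\begin{remark}
Ochs and Pock assume in addition that $\nabla f$ is Lipschitz continuous and
that $f^g$ has a lower bound. The statements below need neither.
\end{remark}

\section{Adaptive Extrapolation as a Projection}\label{sec:main}

We recall the update step in Section~\ref{sec:step}, state the equivalence in
Section~\ref{sec:equiv}, and turn to convergence in Section~\ref{sec:conv}.
The appendix contains the proofs.

\subsection{The Update Step}\label{sec:step}

Fix a point $\bar x\in\R^N$, a metric $\bT\succ0$, and a matrix
$\bD\in\R^{N\times R}$ whose columns are the extrapolation directions. With
\[
  y^{(\beta)}:=\bar x+\bD\beta,\qquad
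  \lin(x;y):=g(x)+f(y)+\scal{\nabla f(y)}{x-y},
\]
the extrapolated proximal gradient step of \cite{OP} for \eqref{eq:P} solves
\begin{equation}\tag{EPG}\label{eq:EPG}
  \min_{x\in\R^N}\ \min_{\beta\in\R^R}\ F(x,\beta),\qquad
  F(x,\beta):=\lin(x;y^{(\beta)})+\frac12\norm{x-y^{(\beta)}}_\bT^2 .
\end{equation}

\subsection{Equivalence with a Proximal Quasi-Newton Step}\label{sec:equiv}

\begin{theorem}[{Ochs and Pock \cite[Theorem~4]{OP}}]\label{thm}
Under Assumption~\ref{ass}, let $f(x)=\frac12\scal{x}{\bH x}+\scal bx+c$ with
$\bH\succ0$, let $\bM:=\bT-\bH\succ0$, and let $\bD$ have rank $R$. Define
\[
  \bU:=(\bD^\top\bM\bD)^{-1/2}\bD^\top\bM,\qquad \bQ:=\bT-\bU^\top\bU .
\]
\begin{enumerate}
\item[(i)] The matrix $\bQ$ is positive definite.
\item[(ii)] For each $x$, the inner minimum in \eqref{eq:EPG} is attained at
\[
  \beta^*=(\bD^\top\bM\bD)^{-1}\bD^\top\bM(x-\bar x),
\]
and only there if $x\in\dom g$. The outer problem is equivalent to
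\begin{equation}\label{eq:QN}
  \min_{x\in\R^N}\ g(x)+\frac12\norm{x-\bar x+\bQ^{-1}\nabla f(\bar x)}_\bQ^2 ,
\end{equation}
in the sense that the two objectives differ by a finite constant. In
particular, they have the same minimizers.
\item[(iii)] The matrix $\bU^\top\bU$ has rank $R$, the matrix
$\bI-\bU\bT^{-1}\bU^\top$ is invertible, and
\begin{equation}\label{eq:inv}
  \bQ^{-1}=\bT^{-1}
  +\bT^{-1}\bU^\top(\bI-\bU\bT^{-1}\bU^\top)^{-1}\bU\bT^{-1}.
\end{equation}
\end{enumerate}
\end{theorem}
\noindent See Section~\ref{proof:thm} for the proof.

\begin{remark}
The proof describes the metric without matrix formulas:
\begin{equation}\label{eq:dist}
  \norm{s}_\bQ^2=\norm{s}_\bH^2+\dist_\bM(s,\im\bD)^2\qquad(s\in\R^N).
\end{equation}
It also shows that \eqref{eq:EPG} minimizes
$f^g(x)+\frac12\dist_\bM(x,\bar x+\im\bD)^2$. Thus aFISTA takes a proximal
point step on $f^g$ in which motion along the extrapolation directions is not
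penalized.
\end{remark}

\begin{example}\label{ex:gap}
The argument for (i) in \cite[Section~C.1]{OP} checks positivity separately on
$\im\bD$ and on $\ker\bD^\top$, and asserts that $\bU$ vanishes on the latter
space. However, $\ker\bU=\ker(\bD^\top\bM)$. For $\bT=4\bI$ and $\bD=e_1$ in
$\R^2$, the choice
\[
  \bH=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}
  \quad\text{gives}\quad
  \bU=\frac1{\sqrt2}\begin{pmatrix}2&1\end{pmatrix},\quad
  \bQ=\begin{pmatrix}2&-1\\-1&7/2\end{pmatrix}.
\]
Here $\bD^\top e_2=0$ but $\bU e_2\ne0$. Using $\ker\bU$ as the complement
still leaves cross terms to be controlled, since $z=(1,-2)^\top$ satisfies
$\bU z=0$ and $\scal{e_1}{\bQ z}=4$. Formula \eqref{eq:dist} avoids the issue
because it holds for every $s$.
\end{example}

The same formula covers singular Hessians, such as those of underdetermined
least squares problems.

\begin{corollary}\label{cor}
Replace $\bH\succ0$ by $\bH\succeq0$ in Theorem~\ref{thm}. Then $\bQ\succ0$ if
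and only if $\ker\bH\cap\im\bD=\{0\}$, and in that case (ii) and (iii) remain
true.
\end{corollary}
\noindent See Section~\ref{proof:cor} for the proof.

\paragraph{A single direction.}
For $\bD=d$, put $v:=\bH d=\nabla f(\bar x)-\nabla f(\bar x-d)$. Then
$\bM d=\bT d-v$, and hence
\[
  \bQ=\bT-\frac{(\bT d-v)(\bT d-v)^\top}{\scal{d}{\bT d-v}} .
\]
As noted in \cite[Remark~9]{OP}, this is the SR1 update of $\bT$. The
condition in Corollary~\ref{cor} reduces to $v\neq0$.

\subsection{Convergence Analysis}\label{sec:conv}

The convergence result for the exact method, \cite[Proposition~11]{OP}, is
independent of Theorem~\ref{thm} and also has a short proof. Here $f$ need not
be quadratic. Call $x^*\in\dom g$ \emph{Fr\'echet stationary} if
$f^g(x)\geq f^g(x^*)+o(\norm{x-x^*})$ as $x\to x^*$. Such a point is
stationary in the sense of \cite{OP}, because the limiting subdifferential
contains the Fr\'echet subdifferential by definition.

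\begin{proposition}\label{prop}
Let Assumption~\ref{ass} hold and let $\tau>0$. For each $k\geq0$, let
$(x_{k+1},\beta_k)$ solve \eqref{eq:EPG} with data
$(\bar x,\bD,\bT)=(x_k,\bD_k,\bT_k)$, where $\tau\bI\succeq\bT_k\succ0$.
Suppose that $y_k:=x_k+\bD_k\beta_k$ satisfies
\begin{equation}\label{eq:descent}
  f(x_{k+1})\leq f(y_k)+\scal{\nabla f(y_k)}{x_{k+1}-y_k}
  +\frac12\norm{x_{k+1}-y_k}_{\bT_k}^2 .
\end{equation}
Then $f^g(x_{k+1})\leq f^g(x_k)$ for all $k$, and all limit points of $(x_k)$
are Fr\'echet stationary.
\end{proposition}
\noindent See Section~\ref{proof:prop} for the proof.

\begin{remark}
Algorithm~1 of \cite{OP} imposes \eqref{eq:descent} with a matrix $\bm L_k$ in
place of $\bT_k$, where $\bT_k\succeq\bm L_k+a\bI$ and $a>0$. This implies
\eqref{eq:descent}, so Proposition~\ref{prop} contains
\cite[Proposition~11]{OP}. The margin $a$ is not needed.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

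For a quadratic smooth term, the best extrapolation point is the projection of
the next iterate onto $\bar x+\im\bD$ in the metric $\bT-\bH$. The quadratic
form of the quasi-Newton metric is that of the Hessian plus the squared
residual of this projection. This accounts for both the low-rank structure and
the positive definiteness in the theorem of Ochs and Pock.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm}}\label{proof:thm}

Put $s:=x-\bar x$ and $\bS:=(\bD^\top\bM\bD)^{1/2}$, which is invertible since
$\bM\succ0$ and $\bD$ is injective. By definition, $\bD^\top\bM=\bS\bU$ and
$\bM-\bU^\top\bU=\bQ-\bH$. Completing the square gives
\begin{equation}\label{eq:square}
  \norm{s-\bD\beta}_\bM^2
  =\norm{s}_\bM^2-2\scal{\bU s}{\bS\beta}+\norm{\bS\beta}^2
  =\norm{s}_{\bQ-\bH}^2+\norm{\bS\beta-\bU s}^2 .
\end{equation}
The last term vanishes exactly at $\beta=\bS^{-1}\bU s=\beta^*$.

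\medskip\noindent (i)
Minimizing \eqref{eq:square} over $\beta$ gives \eqref{eq:dist}, so
$\bQ\succeq\bH\succ0$.

\medskip\noindent (ii)
Taylor's formula for the quadratic $f$ says
$\lin(x;y)=f^g(x)-\frac12\norm{x-y}_\bH^2$. We use it at $y=y^{(\beta)}$,
insert \eqref{eq:square}, and use it again at $y=\bar x$:
\[
  F(x,\beta)=f^g(x)+\tfrac12\norm{s-\bD\beta}_\bM^2
  =\lin(x;\bar x)+\tfrac12\norm{s}_\bQ^2+\tfrac12\norm{\bS\beta-\bU s}^2 .
\]
Hence $\beta^*$ is a minimizer, and the only one if $g(x)<\infty$. The minimum
$\lin(x;\bar x)+\frac12\norm{s}_\bQ^2$ is the objective in \eqref{eq:QN} plus
the constant $f(\bar x)-\frac12\norm{\nabla f(\bar x)}_{\bQ^{-1}}^2$.

\medskip\noindent (iii)
Since $\bU\bD=\bS$, the matrix $\bU$ has rank $R$, and so does $\bU^\top\bU$.
With $\bK:=\bI-\bU\bT^{-1}\bU^\top$ we have
$\bQ\bT^{-1}\bU^\top=\bU^\top\bK$. The left side is injective, so the square
matrix $\bK$ is invertible. Now \eqref{eq:inv} follows from
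\[
  \bQ\bigl(\bT^{-1}+\bT^{-1}\bU^\top\bK^{-1}\bU\bT^{-1}\bigr)
  =(\bQ+\bU^\top\bU)\bT^{-1}=\bI. \tag*{\qedsymbol}
\]

\subsection{Proof of Corollary~\ref{cor}}\label{proof:cor}

Section~\ref{proof:thm} uses $\bH\succ0$ only to pass from \eqref{eq:dist} to
$\bQ\succ0$. For $\bH\succeq0$, both terms on the right of \eqref{eq:dist} are
non-negative, and both vanish precisely when $s\in\ker\bH\cap\im\bD$. \qed

\subsection{Proof of Proposition~\ref{prop}}\label{proof:prop}

We follow the pattern of \cite[Theorem~1]{RHL13}. Apply \eqref{eq:descent} and
then compare the minimizer $(x_{k+1},\beta_k)$ with $(x,0)$. For all $x$ and
$k$, this gives
\begin{equation}\label{eq:compare}
  f^g(x_{k+1})
  \leq\lin(x_{k+1};y_k)+\tfrac12\norm{x_{k+1}-y_k}_{\bT_k}^2
  \leq\lin(x;x_k)+\tfrac\tau2\norm{x-x_k}^2 .
\end{equation}
The choice $x=x_k$ proves monotonicity, and any $x\in\dom g$ shows that
$f^g(x_1)<\infty$. Suppose $x_{k_j}\to x^*$. Monotonicity and lower
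semi-continuity yield $f^g(x^*)\leq f^g(x_{k+1})<\infty$ for every $k$. Fix
$x$ and let $k=k_j\to\infty$ in \eqref{eq:compare}. As $f$ and $\nabla f$ are
continuous,
\[
  f^g(x^*)\leq\lin(x;x^*)+\tfrac\tau2\norm{x-x^*}^2 .
\]
By differentiability of $f$, the right side is $f^g(x)+o(\norm{x-x^*})$ as
$x\to x^*$. \qed

\end{document}
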